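\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\bB}{\bar{\mathcal B}}
\newcommand{\dup}{\overline{\mathbf d}}
\newcommand{\dlo}{\underline{\mathbf d}}
\newcommand{\co}{\operatorname{co}}

\title{Periodic Feedback Makes Every Globally Asymptotically Controllable
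System Input to State Stable for Riemann Integrable Actuator Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A globally asymptotically controllable (GAC) control affine system can be made
input to state stable (ISS) with respect to additive actuator errors. For fully
nonlinear systems this has been regarded as impossible in general. We show that
it can be done for every GAC system, with any prescribed gain, by a discontinuous
memoryless feedback that is periodic in time. The estimate holds along Euler
solutions for all bounded, locally Riemann integrable errors. If the feedback is
drawn at random from an explicit family, it also holds almost surely for each
bounded measurable error. Small observation errors are tolerated, and there is a
sampled version in which the sampling rate depends on the regularity of the
actuator error. For disturbances that enter the dynamics arbitrarily, we give a
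necessary and sufficient condition for stabilizability in this sense.
\end{abstract}

\section{Introduction}\label{intro}

Input to state stability (ISS), introduced in \cite{S89}, is the standard way to
express that a stabilized system tolerates disturbances. The disturbance that
motivated the notion is an additive error in the actuator. This paper treats such
errors for systems
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where $f$ is continuous, locally Lipschitz in $x$ uniformly on compact sets, and
$f(0,0)=0$. Nothing more is assumed about the dependence on $u$. Supposing that
\eqref{sys} is globally asymptotically controllable (GAC), we seek a feedback $K$
for which
\begin{equation}\label{loop}
\dot x=f\bigl(x,\,K(t,x+e)+u\bigr)
\end{equation}
is ISS with respect to the actuator error $u$ when the observation error $e$ is
small.

For control affine $f$ the problem is solved. Sontag \cite{S89,S90} treated
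continuously stabilizable systems. Malisoff, Rifford, and Sontag \cite{MRS} treated
all GAC systems, using discontinuous time-independent feedback and the sampling
solutions of \cite{CLSS} (see also \cite{MKS} for manifolds). For fully nonlinear
systems, the obstacle is the example
\begin{equation}\label{sontag}
\dot x=-x+u^2x^2
\end{equation}
from \cite{S90}. Whatever value $p$ the controller applies, one of the errors
$u=\pm1$ gives $(p+u)^2\ge1$, and large states then grow. On this basis
\cite{MRS} concludes that input to state stabilization is in general impossible
without affinity. Both \cite{S90} and \cite{MRS} prove a weak substitute, in which
the error is first multiplied by a matrix $G(x)$, chosen by the designer, that
attenuates it when $x$ is large.

We show that no attenuation is needed if $K$ may be periodic in time. Although no
control value is good against every error, every error is cancelled by some control
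value, and the plant can be made to find that value. Up to a truncation, our
feedback is
\[
K(t,x)=K_o(x)-\Gamma\bigl(W(x)+t\bigr).
\]
Here $W$ is the logarithm of a control Lyapunov function (CLF), $K_o$ is a nominal
stabilizer, and $\Gamma$ is a periodic function that runs through all rational
guesses of the error on bands of many widths. The phase $W(x)+t$ cannot rise through
a band whose guess is nearly correct, so $W(x)$ is forced down. We will prove the
following (see \S\ref{defs} for the definitions).

\begin{theorem}\label{thm1}
Let \eqref{sys} be GAC and let $\gamma\in\cK_\infty$. There are $\beta\in\cKL$ and a
family of feedbacks $K_h(t,x)$ of period one in $t$, indexed by a probability space
$\cH$, with the following property. Suppose that either
\begin{itemize}
\item[(i)] $u$ is bounded and locally Riemann integrable, and $h\in\cH$ is
arbitrary; or
\item[(ii)] $u$ is bounded and measurable, and $h$ lies outside a null set that
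depends only on $u$.
\end{itemize}
Then \eqref{loop} with $K=K_h$ has an Euler solution on $[0,\infty)$ from every
initial state, and every Euler solution satisfies
\begin{equation}\label{iss}
|x(t)|\le\max\{\beta(|x(0)|,t),\ \gamma(|u|_\infty)\}.
\end{equation}
\end{theorem}

Case (i) covers every bounded piecewise continuous error with one feedback, and
\eqref{iss} does not involve the rate at which the error varies. That rate matters
only for how often one must sample.

\begin{theorem}\label{thm2}
In the setting of Theorem~\ref{thm1}, each $K_h$ makes \eqref{loop} ISS for sampling
solutions on regular families of errors, with the same $\beta$ and $\gamma$. In
particular, one sampling rate serves all initial states in a given ball and all
errors with a given bound and a given modulus of continuity.
\end{theorem}

In the affine case, \cite{MRS} needs neither time dependence nor any restriction
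on bounded measurable errors. Proposition~\ref{limits} shows that in general both
are needed, for the solution concepts used here. There is a smooth scalar GAC system
for which time-independent feedback fails already for constant errors, every single
feedback fails for some measurable error, and no sampling rate works for all errors
of size at most one.

The method also applies to systems $\dot x=F(x,p,u)$ with control $p$ and an
arbitrary disturbance $u$. Theorem~\ref{thm3} shows that periodic state feedback
achieves ISS in the above sense if and only if an ISS estimate can be achieved by a
nonanticipating controller that is told the disturbance. Theorem~\ref{thm4} gives
continuous feedback and classical solutions for continuously stabilizable systems
and Lipschitz errors, with $|u|_\infty+|\dot u|_\infty$ in place of $|u|_\infty$.

Several earlier ideas are related to ours. Trapping a trajectory among moving
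surfaces that carry different guesses is the principle of the periodic switching
functions used in sliding mode control with unknown control direction \cite{D93}.
Nested level sets assigned to different plants appear in simultaneous stabilization
\cite{HD99}. Extremum seeking feedbacks also depend on a phase of the form
$\omega t+kV(x)$. They give semiglobal practical stability for certain systems that
are odd polynomials in the control \cite{SS16}, and for certain control affine
hybrid systems \cite{AP24}. In finite horizon differential games, Kryazhimskii
\cite{K91} and Serkov \cite{Se15} showed that strategies with full memory can match
nonanticipating strategies when the disturbances lie in a compact subset of $L^2$.
Our feedbacks have no memory, give a global estimate, and require only
controllability. The main new ingredients are the multiscale function $\Gamma$ and
the random choice of its scales (Lemmas~\ref{resolve} and~\ref{ratchet}).

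The definitions and three lemmas are in \S\ref{defs}, and Theorems~\ref{thm1}
and~\ref{thm2} are proved in \S\ref{proofs}. In \S\ref{examples} we give explicit
feedbacks for \eqref{sontag} and for the nonholonomic integrator, followed by the
counterexamples. The two extensions are in \S\ref{ext}.

\section{Definitions and Main Lemmas}\label{defs}

We mostly use the notation of \cite{MRS}. The class $\cK_\infty$ consists of the
increasing homeomorphisms of $[0,\infty)$. A continuous function $\beta$ on
$[0,\infty)^2$ is in $\cKL$ if each $\beta(\cdot,t)$ is in $\cK_\infty$ and each
$\beta(s,\cdot)$ is nonincreasing with limit zero. The closed ball of radius $r$
about $0\in\R^q$ is $r\bB_q$, and $\co$ denotes the convex hull. We write $\cM^q$
for the essentially bounded measurable functions $u:[0,\infty)\to\R^q$, with norm
$|u|_\infty$, and $\cM^q_N$ for those with $|u|_\infty\le N$. The class $\cR^q$
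consists of the bounded, locally Riemann integrable functions, that is, the bounded
functions that are continuous at almost every point.

\begin{definition}
System \eqref{sys} is \emph{GAC} if there are $\beta\in\cKL$ and a nondecreasing
$\sigma:[0,\infty)\to[0,\infty)$ such that, for each $x_o$, some control with
$|u|_\infty\le\sigma(|x_o|)$ produces a trajectory from $x_o$ with
$|x(t)|\le\beta(|x_o|,t)$ for all $t\ge0$.
\end{definition}

We work with the more general system
\begin{equation}\label{gen}
\dot x=F(x,p,u),\qquad x\in\R^n,\ p\in\R^m,\ u\in\R^q,
\end{equation}
where $F$ is continuous and locally Lipschitz in $x$ uniformly on compact sets.
Actuator errors correspond to $F(x,p,u)=f(x,p+u)$. A \emph{feedback} is a function
$K:[0,\infty)\times\R^n\to\R^m$ that is bounded on each set
$[0,\infty)\times r\bB_n$ and has $K(t,0)=0$. It need not be continuous.

A \emph{partition} $\pi$ is a sequence $0=t_0<t_1<\cdots$ tending to infinity. The
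supremum and infimum of its steps $t_{i+1}-t_i$ are $\dup(\pi)$ and $\dlo(\pi)$. An
\emph{observation error} is any function $e:[0,\infty)\to\R^n$, and
$\sup(e)=\sup_t|e(t)|$. The \emph{sampling solution} $x_\pi(t;x_o,u,e)$ starts at
$x_o$ and, for as long as it exists, solves
\[
\dot x(t)=F\bigl(x(t),\,K(t_i,x(t_i)+e(t_i)),\,u(t)\bigr),\qquad t_i\le t\le t_{i+1}.
\]

\begin{definition}\label{euler}
A function $x:[0,T]\to\R^n$ is an \emph{Euler solution} for $u\in\cM^q$ if it is the
uniform limit on $[0,T]$ of sampling solutions $x_{\pi_r}(\cdot\,;x(0),u_r,e_r)$,
where
\begin{itemize}
\item[(a)] $\dup(\pi_r)\to0$;
\item[(b)] $\sup(e_r)\le\kappa_r\dlo(\pi_r)$ for some $\kappa_r\to0$; and
\item[(c)] $|u_r|_\infty\le|u|_\infty$ and $u_r\to u$ in $L^1[0,T]$.
\end{itemize}
A function on $[0,\infty)$ is an Euler solution if its restriction to each $[0,T]$
is one.
\end{definition}

The Euler solutions of \cite{MRS} have $u_r=u$, so Theorem~\ref{thm1} applies to all
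of them. It does not cover the ``generalized Euler solutions'' of \cite{MRS}, in
which the $u_r$ need not converge (see Proposition~\ref{limits}(c)).

A \emph{translate} of $u$ is a function $u(s+\cdot)$ with $s\ge0$. A family
$\cU\subseteq\cM^q_N$ is \emph{regular} if every sequence of translates of members of
$\cU$ has a subsequence that converges in $L^1_{\rm loc}[0,\infty)$ to a member of
$\cR^q$. By the theorems of Arzel\`a--Ascoli and Helly, this holds if the members
have a common modulus of continuity, or if their variations on intervals of length
one have a common bound.

\begin{definition}\label{sampling}
A feedback makes \eqref{gen} \emph{ISS for sampling solutions on regular families}
if there are $\beta\in\cKL$ and $\gamma\in\cK_\infty$ with the following property.
For all $M,N>0$ there is $\kappa>0$, and for each regular $\cU\subseteq\cM^q_N$ there
is $\delta>0$, such that whenever $\dup(\pi)<\delta$, $|x_o|\le M$, $u\in\cU$, and
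$\sup(e)\le\kappa\dlo(\pi)$, the sampling solution exists for all $t\ge0$ and
satisfies
\begin{equation}\label{siss}
|x_\pi(t;x_o,u,e)|\le\max\{\beta(M,t),\gamma(N)\}.
\end{equation}
\end{definition}

The essential difference from the definition in \cite{MRS} is that $\delta$ depends
on $\cU$.

We next extend GAC to \eqref{gen}. Let $\cS_N$ be the set of right continuous step
functions $[0,\infty)\to N\bB_q$ with finitely many jumps.

\begin{definition}\label{isc}
System \eqref{gen} is \emph{input to state controllable (ISC)} if there are
$\beta\in\cKL$, $\gamma\in\cK_\infty$, and a nondecreasing
$\sigma:[0,\infty)\to[0,\infty)$ with the following property. For each $x_o\in\R^n$
and $N>0$, one can assign to every $u\in\cS_N$ a locally absolutely continuous
$x^u:[0,\infty)\to\R^n$ with $x^u(0)=x_o$, so that
\begin{itemize}
\item[(a)] $\dot x^u(t)\in\co\{F(x^u(t),p,u(t)):|p|\le\sigma(|x_o|+N)\}$ for a.e.\ $t$;
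\item[(b)] $|x^u(t)|\le\beta(|x_o|,t)+\gamma(N)$ for all $t\ge 0$; and
\item[(c)] if $u=u'$ on $[0,t)$, then $x^u=x^{u'}$ on $[0,t]$.
\end{itemize}
\end{definition}

Thus the controller may use relaxed controls, and it knows $N$ and the past and
present values of $u$. The corresponding Lyapunov notion is most convenient on a
logarithmic scale.

\begin{definition}\label{descent}
Let $W:\R^n\setminus\{0\}\to\R$ tend to $-\infty$ as $x\to0$ and to $+\infty$ as
$|x|\to\infty$. We call $W$ a \emph{descent function} for \eqref{gen}, with
\emph{margin} $\chi\in\cK_\infty$, if there are $\zeta:\R^n\setminus\{0\}\to\R^n$ and
a nondecreasing $\alpha:[0,\infty)\to[0,\infty)$ such that the following hold.
\begin{itemize}
\item[(W1)] For each compact $Q\subset\R^n\setminus\{0\}$ there is $C\ge1$ such that,
for all $x,z\in Q$,
\[
|\zeta(x)|\le C,\qquad W(z)\le W(x)+\langle\zeta(x),z-x\rangle+C|z-x|^2.
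\]
\item[(W2)] For all $x\ne0$,
\[
\max_{|w|\le\chi(|x|)}\ \min_{|p|\le\alpha(|x|)}\langle\zeta(x),F(x,p,w)\rangle\le-4.
\]
\end{itemize}
\end{definition}

We set $W(0)=-\infty$. By (W1), $W$ is Lipschitz on compact subsets of
$\R^n\setminus\{0\}$. Hence $\exp W$ is continuous, positive definite, and proper,
and there are $\alpha_1,\alpha_2\in\cK_\infty$ with
\begin{equation}\label{sandwich}
\alpha_1(|x|)\le\exp W(x)\le\alpha_2(|x|).
\end{equation}
In (W2) the control may depend on the disturbance. ISS designs such as \cite{LSW}
instead use one control value that works against all admissible disturbances.

When $F$ does not depend on $u$, our first lemma is a form of Rifford's theorem on
semiconcave CLF's \cite{R00}. The proof combines the stable bridges of \cite{KS88}
with the inf-convolutions of \cite{CLSS,R00}.

\begin{lemma}\label{converse}
If \eqref{gen} is ISC, then it has a descent function.
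\end{lemma}

\begin{proof}
Letting $N\to0$ in Definition~\ref{isc}(b) shows that $\beta(s,0)\ge s$. Define
$r_\ell$, $\ell\in\Z$, by $r_0=1$ and $r_{\ell+1}=4\beta(r_\ell,0)$, so that
$r_{\ell+1}\ge4r_\ell$. Set
\[
N_\ell=\gamma^{-1}(r_{\ell-1}/4),\qquad P_\ell=\sigma(r_\ell+N_\ell)\bB_m,
\]
and choose $T_\ell>0$ with $\beta(r_\ell,T_\ell)\le r_{\ell-1}/4$. On
$r_{\ell+1}\bB_n\times P_\ell\times N_\ell\bB_q$, let $B_\ell$ bound $|F|$ and let
$\lambda_\ell$ be a Lipschitz constant of $F$ in $x$. Let $A_\ell$ be the closure of
the set of all pairs $(x^u(t),T_\ell-t)$, where $0\le t\le T_\ell$ and $x^u$ is any of
the trajectories assigned for $|x_o|\le r_\ell$ and $N=N_\ell$. This compact set has
three properties.
\begin{itemize}
\item[(A1)] If $|x|\le r_\ell$, then $(x,T_\ell)\in A_\ell$.
\item[(A2)] If $(y,s)\in A_\ell$, then $|y|\le r_{\ell+1}/2$. If also $s=0$, then
$|y|\le r_{\ell-1}/2$.
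\item[(A3)] If $(y,s)\in A_\ell$, $0<\tau<s$, and $|w|\le N_\ell$, then there are
$(y',s-\tau)\in A_\ell$ and $v\in\co F(y,P_\ell,w)$ with
$|y'-y-\tau v|\le\lambda_\ell B_\ell\tau^2$.
\end{itemize}
The first is clear, and the second follows from (b) and the continuity of $\beta$.
For (A3), suppose first that $(y,s)=(x^u(t),T_\ell-t)$. Let $u'$ equal $u$ before
time $t$ and $w$ from then on. By (c), $x^{u'}(t)=y$. By (a), the velocity of
$x^{u'}$ on $[t,t+\tau]$ stays within $\lambda_\ell B_\ell\tau$ of the compact convex
set $\co F(y,P_\ell,w)$, and hence so does its mean. So $y'=x^{u'}(t+\tau)$ works. The
general case follows by taking limits.

Define $c_\ell$, $\ell\in\Z$, by $c_0=0$ and $c_{\ell+1}=c_\ell+T_\ell+1$, and let
$\Lambda_\ell=4(c_{\ell+2}-c_\ell)/r_{\ell-1}^2$. For $x\ne0$ put
\[
W_o(x)=\inf\bigl\{c_\ell+s+\Lambda_\ell\exp(2\lambda_\ell s)|x-y|^2:\
\ell\in\Z,\ |x|\le r_{\ell+1},\ (y,s)\in A_\ell\bigr\}.
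\]
Suppose $r_{j-1}<|x|\le r_j$. Only indices $\ell\ge j-1$ are allowed, and (A1) gives
$W_o(x)\le c_j+T_j$. Therefore
\[
c_{j-1}\le W_o(x)<c_{j+1},
\]
so $W_o$ has the required limits at zero and infinity. Moreover, the infimum is
attained at some $(\ell,y,s)$ with $\ell\in\{j-1,j\}$. Fix such a minimizer and set
\[
E=\Lambda_\ell\exp(2\lambda_\ell s),\qquad \zeta_o(x)=2E(x-y).
\]
From $\Lambda_\ell|x-y|^2<c_{\ell+2}-c_\ell$ we get $|x-y|<r_{\ell-1}/2$. Since
$|x|>r_{\ell-1}$, (A2) gives $s>0$. It also gives $|x|\le\frac34r_{\ell+1}$.

If $|z-x|\le|x|/4$, then $0<|z|\le r_{\ell+1}$, so the same triple is allowed at $z$
and
\[
W_o(z)\le W_o(x)+\langle\zeta_o(x),z-x\rangle+E|z-x|^2.
\]
On a compact $Q\subset\R^n\setminus\{0\}$ only finitely many $\ell$ occur, so $W_o$,
$\zeta_o$, and $E$ are bounded there. Enlarging the constant takes care of the pairs
in $Q$ with $|z-x|>|x|/4$. This proves (W1).

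Now let $|w|\le N_\ell$, and compare the minimizer with the point $(y',s-\tau)$ from
(A3). Minimality gives
\[
0\le-\tau\bigl(1+2\lambda_\ell E|x-y|^2+\langle\zeta_o(x),v\rangle\bigr)+O(\tau^2).
\]
Dividing by $\tau$ and letting $\tau\to0$, we obtain
\[
\min_{p\in P_\ell}\langle\zeta_o(x),F(y,p,w)\rangle\le-1-2\lambda_\ell E|x-y|^2.
\]
Replacing $y$ by $x$ inside $F$ changes the left side by at most
$2\lambda_\ell E|x-y|^2$. Hence
$\min_{p\in P_\ell}\langle\zeta_o(x),F(x,p,w)\rangle\le-1$. Take $W=4W_o$ and
$\zeta=4\zeta_o$. Choose $\chi\in\cK_\infty$ with $\chi(r_j)=N_{j-1}$ for all $j$, and
let $\alpha=\sigma(r_j+N_j)$ on $(r_{j-1},r_j]$, with $\alpha(0)=0$. Then (W2) holds.
\end{proof}

We now construct $\Gamma$. It depends on the plant only through the dimension $q$.
Let $\cH$ be the set of sequences $h=(h_j)_{j\ge0}$ of integer powers of two such that
\[
h_0=1,\qquad 4^jh_j\le h_{j-1}\quad(j\ge1).
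\]
Then $h_j\le2^{-j(j+1)}$, so $8^jh_j\to0$. We put a probability measure on $\cH$ by
taking $h_j=2^{-i_j}$ for $j\ge1$, where the $i_j$ are independent and $i_j$ is
uniform on the $2^{10j}$ integers in $(2^{10j},2^{10j+1}]$.

Fix an enumeration $w_1,w_2,\ldots$ of $\Q^q$. For $h\in\cH$ let
\[
Z_j=\bigcup_{\nu\in\Z}\bigl[4^j\nu h_j,\ (4^j\nu+1)h_j\bigr),\qquad
Z_\infty=\R\setminus\bigcup_{j\ge1}Z_j.
\]
Set $\Gamma_h(\theta)=w_j$ if $j$ is the least index with $\theta\in Z_j$, and
$\Gamma_h=0$ on $Z_\infty$. These sets and $\Gamma_h$ have period one. Since $Z_j$ has
measure $4^{-j}$ per period, $Z_\infty$ has measure at least $2/3$ per period. We also
have the following property.
\begin{itemize}
\item[(Z)] For every $c\in Z_\infty$ and $j\ge1$, the interval $[c-4^jh_j,c]$
contains an interval $[\theta,\theta+h_j)$ on which $\Gamma_h\equiv w_j$.
\end{itemize}
Indeed, let $J$ be the half-open dyadic interval of length $4^jh_j$ that contains $c$.
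Each $Z_i$ with $i<j$ is a union of dyadic intervals of that length and omits $c$, so
it is disjoint from $J$. The initial subinterval of $J$ of length $h_j$ lies in $Z_j$,
and so it lies to the left of $c$.

\begin{definition}
The sequence $h$ \emph{resolves} $u\in\cM^q$ if, for almost every $t>0$,
\begin{equation}\label{res}
\varepsilon_j(t):=\max_{0\le\nu<8^j}\ \frac1{h_j}
\int_{t-(\nu+1)h_j}^{t-\nu h_j}|u(s)-u(t)|\,ds\longrightarrow0
\qquad(j\to\infty),
\end{equation}
where $\nu$ ranges over integers.
\end{definition}

This does not follow from Lebesgue's differentiation theorem, because the number of
intervals grows with $j$. However, a fixed function cannot oscillate appreciably at
all scales, so it is unlikely to do so at a scale chosen at random. The next proof
expresses this through a standard square function estimate.

\begin{lemma}\label{resolve}
Every $h\in\cH$ resolves every $u\in\cR^q$. Each $u\in\cM^q$ is resolved by almost
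every $h\in\cH$.
\end{lemma}

\begin{proof}
Since $8^jh_j\to0$, \eqref{res} holds at every point of continuity of $u$. This proves
the first statement.

For $g\in L^2(\R)$, let $m_{\tau,\nu}g(t)$ be the mean of $g$ over
$[t-(\nu+1)\tau,t-\nu\tau]$, and let $D_{\tau,\nu}=m_{\tau,\nu}-m_{\tau,0}$. For
$\nu\ge1$, the operator $D_{\tau,\nu}$ is a Fourier multiplier whose symbol at the
frequency $\omega\neq0$ has modulus
\[
2\left|\sin\frac{\nu\tau\omega}2\right|\,
\left|\frac{\sin(\tau\omega/2)}{\tau\omega/2}\right|
\le4\nu\min\bigl\{\tau|\omega|,\ (\tau|\omega|)^{-1}\bigr\}.
\]
As $\tau$ runs through the powers of two, the squares of this minimum sum to at most
$8/3$. By Plancherel's theorem,
\[
\sum_{i\in\Z}\|D_{2^{-i},\nu}\,g\|_2^2\le43\nu^2\|g\|_2^2 .
\]
Since $i_j$ is uniform on $2^{10j}$ values and $\sum_{\nu<8^j}\nu^2\le2^{9j}$, taking
expectations gives
\[
\mathbb E\sum_{j\ge1}\ \sum_{0\le\nu<8^j}\|D_{h_j,\nu}\,g\|_2^2
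\le43\|g\|_2^2\sum_{j\ge1}2^{-j}<\infty.
\]
So for almost every $h$, the series $\sum_j\sum_\nu|D_{h_j,\nu}g(t)|^2$ converges for
almost every $t$. Also $m_{h_j,0}g(t)\to g(t)$ almost everywhere, by Lebesgue's
theorem. Hence, for almost every $h$,
\begin{equation}\label{means}
\max_{0\le\nu<8^j}|m_{h_j,\nu}g(t)-g(t)|\to0\quad\text{for a.e. }t.
\end{equation}
Apply this to the countably many functions $g=|u-w|\,\mathbf 1_{[0,T]}$ with
$w\in\Q^q$ and $T$ a positive integer. For almost every $h$, \eqref{means} holds for
all of them. The triangle inequality then gives, for almost every $t>0$,
\[
\limsup_{j\to\infty}\varepsilon_j(t)\le2|u(t)-w|\quad\text{for all }w\in\Q^q,
\]
and \eqref{res} follows.
\end{proof}

The last lemma says that a phase which is pushed down by nearly correct guesses cannot
gain a full period.

\begin{lemma}\label{ratchet}
Let $N,L>0$, let $h$ resolve $u\in\cM^q_N$, and let $\phi:[0,T]\to\R$ be Lipschitz.
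Suppose that
\begin{equation}\label{band}
\phi(s_2)-\phi(s_1)\le\int_{s_1}^{s_2}\bigl(L|u(s)-w|-1\bigr)\,ds
\end{equation}
whenever $|w|\le N$ and $\phi$ maps $(s_1,s_2)$ into an open interval on which
$\Gamma_h\equiv w$. Then $\phi(T)<\phi(0)+1$.
\end{lemma}

\begin{proof}
Suppose not. The change of variables formula for Lipschitz functions gives
\[
\int_0^T\mathbf 1_{Z_\infty}(\phi(t))\,\dot\phi(t)\,dt
=\int_{\phi(0)}^{\phi(T)}\mathbf 1_{Z_\infty}(\theta)\,d\theta\ge\frac23.
\]
So $c:=\phi(t)\in Z_\infty$ and $\dot\phi(t)>0$ for a set of times $t\in(0,T)$ of
positive measure. Fix one such $t$ at which \eqref{res} holds and $|u(t)|\le N$.

For infinitely many $j$ we have $|w_j|\le N$ and $L|w_j-u(t)|\le1/2$. Since
$\dot\phi(t)>0$, we can take such a $j$ so large that
\[
t-8^jh_j>0,\qquad \phi(t-8^jh_j)<c-4^jh_j,\qquad L\varepsilon_j(t)\le1/4.
\]
During $[t-8^jh_j,t]$, the function $\phi$ then crosses the interval given by (Z).
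So there is $[s_1,s_2]\subseteq[t-8^jh_j,t]$ with $\phi(s_1)=\theta$,
$\phi(s_2)=\theta+h_j$, and $\theta<\phi<\theta+h_j$ in between. The interval
$[s_1,s_2]$ is covered by intervals from \eqref{res} of total length at most
$s_2-s_1+2h_j$. Now \eqref{band} with $w=w_j$ gives
\[
h_j\le\int_{s_1}^{s_2}\Bigl(L|u(s)-u(t)|-\frac12\Bigr)ds
\le\frac{s_2-s_1+2h_j}{4}-\frac{s_2-s_1}{2}\le\frac{h_j}{2},
\]
which is a contradiction.
\end{proof}

\section{Proofs of Theorems}\label{proofs}

Let $W$ be a descent function for \eqref{gen} with margin $\chi$. By (W2) we can choose
$k(x,w)\in\alpha(|x|)\bB_m$, for all $x\ne0$ and $w\in\R^q$, so that
\begin{equation}\label{choice}
\langle\zeta(x),F(x,k(x,w),w)\rangle\le-4\quad\text{whenever }|w|\le\chi(|x|).
\end{equation}
For $h\in\cH$ define
\begin{equation}\label{feedback}
K_h(t,x)=k\bigl(x,\ \Gamma_h(W(x)+t)\bigr)\quad(x\ne0),\qquad K_h(t,0)=0.
\end{equation}
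This is a feedback of period one. With $\alpha_1,\alpha_2$ from \eqref{sandwich}, let
\begin{equation}\label{gains}
\beta(s,t)=\alpha_1^{-1}\bigl(\exp(5-t/2)\,\alpha_2(s)\bigr),\qquad
\gamma(s)=\alpha_1^{-1}\bigl(\exp(5)\,\alpha_2(\chi^{-1}(s))\bigr).
\end{equation}
Both theorems will follow from the next estimate for sampling solutions of
\eqref{gen} under $K_h$.

\begin{proposition}\label{main}
For all $M,N>0$ there is $\kappa>0$ with the following property. Let $h\in\cH$ and
$\cU\subseteq\cM^q_N$. Assume that every sequence of translates of members of $\cU$ has
a subsequence converging in $L^1_{\rm loc}[0,\infty)$ to a function resolved by $h$.
Then there is $\delta>0$ such that the sampling solution exists and satisfies
\eqref{siss} for all $t\ge0$, whenever $\dup(\pi)<\delta$, $|x_o|\le M$,
$\sup(e)\le\kappa\dlo(\pi)$, and $u\in\cM^q_N$ has $\int_0^\infty|u-u'|\le\delta$ for
some $u'\in\cU$.
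\end{proposition}

\begin{proof}
\emph{Step 1: constants.} Set
\[
a=\log\alpha_2(\chi^{-1}(N)),\qquad c=\log\alpha_2(M),\qquad b=\max\{a,c\}+4,
\]
and consider the compact sets $S=\{W\le b\}$ and $Q=\{a\le W\le b\}$. By
\eqref{sandwich}, $\chi(|x|)\ge N$ on $Q$, and $W(x_o)\le c$. Let $S^1$ be the set of
points within distance one of $S$, and let $P=\alpha(\max_{x\in S}|x|)\bB_m$. On
$S^1\times P\times N\bB_q$, let $B-2$ bound $|F|$ and let $\lambda$ be a Lipschitz
constant of $F$ in $x$. Let $C$ be the constant of (W1) for $Q$, and take
$\kappa=1/(4C)$.

The function $W^+=\max\{W,a\}$ is continuous on $\R^n$. We only consider $\delta$ so
small that $B\delta<1$, that $C(\lambda B+B^2)\delta\le1/2$, and that
\begin{equation}\label{unif}
|W^+(z)-W^+(y)|\le1\quad\text{whenever }y\in S,\ |z-y|\le B\delta.
\end{equation}
Since $F$ is bounded and uniformly continuous on compact sets, there is $L\ge1+2CB$
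such that
\begin{equation}\label{modulus}
\langle\zeta(y),F(y,p,v)-F(y,p,w)\rangle\le1+L|v-w|
\end{equation}
for all $y\in Q$, $p\in P$, and $v,w\in N\bB_q$.

\emph{Step 2: one sampling interval.} Write $x(t)$ for the sampling solution, and put
\[
\Delta_i=t_{i+1}-t_i,\qquad y_i=x(t_i)+e(t_i),\qquad p_i=K_h(t_i,y_i),\qquad
\phi_i=W(y_i)+t_i.
\]
Both $|e(t_i)|$ and $|e(t_{i+1})|$ are at most $\kappa\Delta_i\le\Delta_i$. If
$y_i\in S$, then $p_i\in P$ and the solution cannot leave $S^1$ before $t_{i+1}$. It
therefore exists on $[t_i,t_{i+1}]$, where
\begin{equation}\label{short}
|x(t)-y_i|\le B\Delta_i,\qquad |y_{i+1}-y_i|\le B\Delta_i.
\end{equation}
Now suppose that $y_i,y_{i+1}\in Q$. Applying (W1) in both directions gives
\begin{equation}\label{lip}
|\phi_{i+1}-\phi_i|\le L\Delta_i.
\end{equation}
By (W1) and \eqref{short}, we also have
\[
W(y_{i+1})-W(y_i)\le\int_{t_i}^{t_{i+1}}\langle\zeta(y_i),F(y_i,p_i,u(s))\rangle\,ds
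+C(\lambda B\delta+2\kappa+B^2\delta)\Delta_i ,
\]
and the last term is at most $\Delta_i$. Together with \eqref{choice} and
\eqref{modulus}, this gives
\begin{equation}\label{step}
\phi_{i+1}-\phi_i\le\int_{t_i}^{t_{i+1}}\bigl(L|u(s)-w|-1\bigr)\,ds
\quad\text{if }w=\Gamma_h(\phi_i)\text{ has }|w|\le N.
\end{equation}

\emph{Step 3: runs in $Q$.} We claim that $\delta$ can be chosen so that, for all data
as in the statement,
\begin{equation}\label{window}
y_i,\ldots,y_j\in Q\ \text{ and }\ t_j-t_i\le5
\quad\Longrightarrow\quad\phi_j\le\phi_i+2.
\end{equation}
Otherwise there are counterexamples with $\delta=\delta_r\to0$. In the $r$th one,
interpolate $\phi_i,\ldots,\phi_j$ linearly between the sampling times, and move the
time $t_i$ to zero. This gives a function $\phi^r$ on $[0,T_r]$ with $T_r\le5$, and a
translated input $u_r$. As $\Gamma_h$ has period one, we may subtract an integer so
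that $\phi^r(0)\in[0,1)$. Extend $\phi^r$ to $[0,5]$ by its final value.

By \eqref{lip}, the functions $\phi^r$ are $L$-Lipschitz. Along a subsequence,
$T_r\to T$, $\phi^r\to\phi$ uniformly, and $u_r\to u_*$ in $L^1[0,5]$, where
$u_*\in\cM^q_N$ is resolved by $h$. We have $\phi(T)\ge\phi(0)+2$.

Suppose that $\phi$ maps $(s_1,s_2)\subseteq[0,T]$ into an open interval $I$ on which
$\Gamma_h\equiv w$, with $|w|\le N$. If $s_1<s_1'<s_2'<s_2$, then $\phi^r$ maps
$[s_1',s_2']$ into $I$ for large $r$. Sum \eqref{step} over the sampling intervals
inside $[s_1',s_2']$, let $r\to\infty$, and then let $s_1'\to s_1$ and $s_2'\to s_2$.
This proves \eqref{band} for $\phi$ and $u_*$. Lemma~\ref{ratchet} gives
$\phi(T)<\phi(0)+1$, a contradiction. So the claim holds.

Since all steps are shorter than one, any run $y_i,\ldots,y_j$ in $Q$ can be cut into
runs with durations in $[4,5]$, followed by one with duration less than $4$. By
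\eqref{window}, $W$ increases by at most $2-\tau$ over such a piece of duration $\tau$,
and $2-\tau\le-\tau/2$ when $\tau\ge4$. Hence
\begin{equation}\label{decay}
y_i,\ldots,y_j\in Q\quad\Longrightarrow\quad W(y_j)\le W(y_i)+2-\frac{t_j-t_i}{2}.
\end{equation}

\emph{Step 4: the estimate.} We show by induction that $y_j$ is defined and that
\begin{equation}\label{induct}
W^+(y_j)\le\max\{c-t_j/2,\ a\}+3.
\end{equation}
By \eqref{unif}, $W^+(y_0)\le\max\{c,a\}+1$. Suppose that \eqref{induct} holds for
the indices less than $j$. Then $W^+\le b-1$ at $y_0,\ldots,y_{j-1}$, so $y_j$ is
defined and lies in $S$, by \eqref{short} and \eqref{unif}. If $y_j\notin Q$, then
$W^+(y_j)=a$. Otherwise, let $i$ be the least index with $y_i,\ldots,y_j\in Q$. If
$i=0$, then \eqref{decay} gives \eqref{induct}. If $i>0$, then $W^+(y_{i-1})=a$, so
$W(y_i)\le a+1$, and \eqref{decay} gives $W(y_j)\le a+3$. This completes the induction.

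The solution thus exists for all time. Using \eqref{short} and \eqref{unif} once more,
we get
\[
W(x(t))\le\max\{c-t/2,\ a\}+5\qquad(t\ge0).
\]
By \eqref{sandwich} and \eqref{gains}, this implies \eqref{siss}.
\end{proof}

\begin{proposition}\label{general}
If \eqref{gen} has a descent function, then the conclusions of Theorems~\ref{thm1}
and~\ref{thm2} hold for \eqref{gen}, with the feedbacks \eqref{feedback} and the
functions \eqref{gains}.
\end{proposition}

\begin{proof}
By Lemma~\ref{resolve}, a regular family satisfies the hypothesis of
Proposition~\ref{main} for every $h$. This gives the conclusion of Theorem~\ref{thm2}.

For Euler solutions, Lemma~\ref{resolve} reduces both cases of Theorem~\ref{thm1} to
the case where $h$ resolves $u$. Fix $T>0$, $M>|x_o|$, and $N>|u|_\infty$, and let
$u_T=u\mathbf 1_{[0,T]}$. Any sequence of translates of $u_T$ has a subsequence that
converges in $L^1$ to a translate of $u_T$, possibly zero. Condition \eqref{res} is
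local and translation invariant, so $h$ resolves these limits. Thus
Proposition~\ref{main} applies to $\cU=\{u_T\}$.

Let $\pi_r,e_r,u_r$ satisfy (a)--(c) of Definition~\ref{euler}. Replacing $u_r$ by
$u_r\mathbf 1_{[0,T]}$ does not affect the sampling solutions on $[0,T]$. So for large
$r$ they exist on $[0,T]$ and satisfy \eqref{siss} there. Letting $r\to\infty$, and
then $M\downarrow|x_o|$ and $N\downarrow|u|_\infty$, we obtain \eqref{iss}.

Finally take $\pi_r=\{i/r:i\ge0\}$, $e_r=0$, and $u_r=u$. By what was just shown, the
sampling solutions are eventually uniformly bounded on each $[0,T]$, and hence
uniformly Lipschitz there. A diagonal subsequence converges to an Euler solution on
$[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm1} and~\ref{thm2}]
Since \eqref{sys} is GAC, the undisturbed system $F(x,p,u)=f(x,p)$ is ISC. By
Lemma~\ref{converse} it has a descent function $W$. So there is $K_o$ with
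$|K_o(x)|\le\alpha(|x|)$ and $\langle\zeta(x),f(x,K_o(x))\rangle\le-4$ for $x\ne0$.
For an arbitrary $\chi\in\cK_\infty$, set
\begin{equation}\label{additive}
k(x,w)=\begin{cases}K_o(x)-w,&|w|\le\chi(|x|),\\ K_o(x),&\text{otherwise.}\end{cases}
\end{equation}
Then \eqref{choice} holds for $F(x,p,u)=f(x,p+u)$. Hence $W$ is a descent function for
this system too, with margin $\chi$ and with $\alpha+\chi$ in place of $\alpha$. Given
$\gamma\in\cK_\infty$, define $\chi$ by
\[
\chi^{-1}(s)=\alpha_2^{-1}\bigl(\exp(-5)\,\alpha_1(\gamma(s))\bigr).
\]
The gain in \eqref{gains} is then $\gamma$, and Proposition~\ref{general} gives both
theorems.
\end{proof}

\begin{remark}
The function $\beta$ does not depend on the prescribed gain. The proofs also apply
unchanged to $K_h(t_o+\cdot,\cdot)$ for any $t_o\ge0$, so the clock need not be
synchronized with the initial time. On the other hand, the theorems are existence
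results. The bands of $\Gamma_h$ are very thin, and we have not estimated the sampling
rate that they require.
\end{remark}

\section{Examples and Counterexamples}\label{examples}

We begin with Sontag's example \eqref{sontag}. Take $W(x)=4\log|x|$, $\zeta(x)=4/x$,
$K_o=0$, and $\chi(s)=s$. By \eqref{feedback} and \eqref{additive}, the feedback is
$-\Gamma_h(4\log|x|+t)$ when this number has modulus at most $|x|$, and zero otherwise.
We may take $\alpha_1(s)=\alpha_2(s)=s^4$. In both cases of Theorem~\ref{thm1}, the
Euler solutions of $\dot x=-x+(K_h(t,x)+u)^2x^2$ therefore satisfy
\[
|x(t)|\le4\max\bigl\{\exp(-t/8)|x(0)|,\ |u|_\infty\bigr\}.
\]
This is exponential ISS with a linear gain.

Next consider the nonholonomic integrator, which has no continuous time-independent
stabilizer \cite{B83}. Suppose that its input is rotated through an unknown angle
$u(t)$:
\[
\dot x=G(x)R(u)p,\qquad
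G(x)=\begin{pmatrix}1&0\\0&1\\-x_2&x_1\end{pmatrix},\qquad
R(u)=\begin{pmatrix}\cos u&-\sin u\\ \sin u&\cos u\end{pmatrix}.
\]
Let $r=(x_1^2+x_2^2)^{1/2}$. We use the function $U(x)=(r-|x_3|)^2+x_3^2$ proposed in
\cite{MRS}, which satisfies $|x|^2/3\le U(x)\le3|x|^2$. It is the minimum of the
quadratic forms
\[
r^2+2x_3^2-2\varsigma x_3\langle v,(x_1,x_2)\rangle,\qquad |v|=1,\ \varsigma=\pm1.
\]
At each $x\neq0$ choose a minimizing pair $(v,\varsigma)$, and let $\xi(x)$ be the
gradient of the corresponding form. By the concavity of the logarithm, $W=4\log U$
and $\zeta=4\xi/U$ satisfy (W1). With $v^\perp=(-v_2,v_1)$, we compute
\[
b(x):=G(x)^T\xi(x)=2(r-|x_3|)\,v+2\varsigma r(2|x_3|-r)\,v^\perp .
\]
If $|r-|x_3||\le r/4$, then $|b|\ge r^2$ and $U\le2r^2$. Otherwise
$|b|\ge2|r-|x_3||$ and $U\le26(r-|x_3|)^2$. So $K_o=-Ub/|b|^2$ is defined for $x\ne0$,
and $|K_o(x)|\le2+13|x|$.

The choice $k(x,w)=R(-w)K_o(x)$ satisfies \eqref{choice} for every margin at once. It
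gives the feedback
\[
K_h(t,x)=R\bigl(-\Gamma_h(4\log U(x)+t)\bigr)K_o(x).
\]
Apply Proposition~\ref{general} with $\chi(s)=\Lambda s$ and let $\Lambda\to\infty$. In
both cases of Theorem~\ref{thm1}, every Euler solution satisfies
\[
|x(t)|\le6\exp(-t/16)\,|x(0)|,
\]
so the misalignment is rejected completely.

We turn to the limits of the theorems. Let $\psi$ be the sinusoid of period two and
amplitude one with $\psi(0)=-1$. Thus $\psi(p+1)=-\psi(p)$, and $\psi=1$ at the odd
integers. The scalar system $\dot x=x\psi(u)$ is globally exponentially stable for
$u=0$, and so it is GAC.

\begin{proposition}\label{limits}
For the system $\dot x=x\psi(p+u)$, the following hold.
\begin{itemize}
\item[(a)] For every time-independent feedback and every $A>0$, one of the constant
errors $u=0$ and $u=1$ has an Euler solution with $x(t)\ge A$ for all $t\ge0$.
\item[(b)] For every feedback $K(t,x)$ and every $T>0$, there is a measurable $u$ with
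$|u|_\infty=1$ for which $x(t)=\exp t$ is an Euler solution on $[0,T]$.
\item[(c)] For every partition and every rule that chooses the held control values from
the past, there is an error with $|u|_\infty\le1$, constant between sampling times, for
which the solution from $x(0)=1$ is $\exp t$.
\item[(d)] For every continuous feedback $K(t,x)$ and every $T>0$, there are a Lipschitz
$u$ with $|u|_\infty\le1$ and a classical solution with $x(0)=1$ and
$x(T)\ge\exp(T/5)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The sets $E_u=\{y:\psi(K(y)+u)\ge0\}$, for $u=0$ and $u=1$, cover $\R$. So one of
them, say $E_u$, is dense in some interval $(c,d)$ with $c\ge A$. Start at $d$ and sample
with step $1/r$, where $d\exp(-1/r)>c$. Whenever $x(t_i)\in(c,d)$, choose
$|e(t_i)|\le r^{-2}$ with $x(t_i)+e(t_i)\in E_u$, and let $e=0$ at all other times. The
state does not decrease during a step that starts in $(c,d)$. By induction,
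$x(t)\ge d\exp(-1/r)$ for all $t$. Since $|\dot x|\le|x|$, a subsequence converges
locally uniformly to an Euler solution with $x\ge d$.

(c) Once the value $p_i$ is chosen, take $u\in[-1,1]$ on $[t_i,t_{i+1})$ so that
$p_i+u$ is an odd integer.

(b) Choose $g(t)\in[-1,1]$ with $\psi(K(t,\exp t)+g(t))=1$. For any partition, the error
that equals $g(t_i)$ on each $[t_i,t_{i+1})$ produces the sampling solution $\exp t$,
with $e=0$. It remains to find partitions for which these errors converge in $L^1[0,T]$.

The function $g$ need not be measurable, but its upper semicontinuous envelope $\bar g$
is. For $\theta\in(0,1/r)$ let $s_i=\theta+(i-1)/r$, $i\ge1$, and consider the step
function that equals $\bar g(s_i)$ on $[s_i,s_{i+1})$. The mean over $\theta$ of its
distance from $\bar g$ in $L^1[1/r,T]$ is
\[
r\int_0^{1/r}\!\!\int_{1/r}^T|\bar g(t-\tau)-\bar g(t)|\,dt\,d\tau,
\]
which tends to zero. Fix $\theta$ for which the distance is at most this mean. By the
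definition of $\bar g$, there are $t_i>0$ with $|t_i-s_i|<r^{-2}/3$ and
$|g(t_i)-\bar g(s_i)|<1/r$. Together with $t_0=0$ they form a partition $\pi_r$, and the
corresponding errors converge to $\bar g$ in $L^1[0,T]$. Take $u=\bar g$ on $[0,T]$ and
$u=1$ afterwards.

(d) Divide $[0,T]$ into intervals $[t_i,t_{i+1}]$ of equal length $\tau$. Starting from
$x(0)=1$ and $u(0)=0$, we construct $u$ and a solution on one interval at a time. Choose
$g_i\in[-1,1]$ with $\psi(K(t_i,x(t_i))+g_i)=1$. Let $u$ move linearly to $g_i$ during
the first fifth of the interval and then stay there. We have $|\dot x|\le|x|\le\exp T$,
and $K$ is uniformly continuous on compact sets. So if $\tau$ is small enough, then
$\psi(K(t,x(t))+g_i)\ge1/2$ on each $[t_i,t_{i+1}]$. Hence $\log x$ gains at least
$2\tau/5-\tau/5=\tau/5$ on each interval. Keep $u$ constant after time $T$.
\end{proof}

\begin{remark}
Part (a) shows that Theorem~\ref{thm1} needs time dependence, and (b) shows that no single
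feedback serves all measurable errors. Part (c) shows that $\delta$ must depend on the
family of errors in Theorem~\ref{thm2}, even for controllers with memory. The proof of (b)
uses the freedom to take $u_r\to u$ in Definition~\ref{euler}. We do not know whether (b)
remains true if one requires $u_r=u$.
\end{remark}

\section{ISS for General Disturbances and for Continuous Feedbacks}\label{ext}

Our first extension characterizes the systems \eqref{gen} that can be stabilized in the
sense of Definition~\ref{sampling}. No matching, convexity, or saddle point condition is
imposed on $F$.

\begin{theorem}\label{thm3}
For system \eqref{gen}, the following are equivalent.
\begin{itemize}
\item[(i)] It is ISC.
\item[(ii)] It has a descent function.
\item[(iii)] Some time-periodic feedback makes it ISS for sampling solutions on regular
families.
\end{itemize}
When these hold, so do the conclusions of Theorem~\ref{thm1}, for some
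$\gamma\in\cK_\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{converse} and Proposition~\ref{general}, it remains to show that (iii)
implies (i). Let $K,\beta,\gamma$ be as in Definition~\ref{sampling}, and set
\[
\sigma(s)=\sup\{|K(t,y)|:\ t\ge0,\ |y|\le\beta(s,0)+\gamma(s)\}.
\]
Fix $x_o$, $N>0$, and a free ultrafilter on the positive integers. For $u\in\cS_N$, let
$x^u_r$ be the sampling solution from $x_o$ with step $1/r$ and $e=0$. The family $\{u\}$
is regular. So for each $M>|x_o|$, the estimate \eqref{siss} holds for all large $r$.

Taking $M=|x_o|+N$, we see that for large $r$ the control values are bounded by
$\sigma(|x_o|+N)$, and the $x_r^u$ lie in a set that is compact for locally uniform
convergence. Let $x^u$ be their limit along the ultrafilter. It is also the limit of a
subsequence. Locally uniform limits of trajectories with controls in a fixed compact set
solve the convexified inclusion, so Definition~\ref{isc}(a) holds. Letting
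$M\downarrow|x_o|$ in \eqref{siss} gives (b). If $u=u'$ on $[0,t)$, then
$x^u_r=x^{u'}_r$ on $[0,t]$ for all large $r$. The same ultrafilter is used for both
inputs, so (c) follows.
\end{proof}

Our second extension returns to the setting of \cite{S90}, where the system has a
continuous stabilizer and solutions are classical. By Proposition~\ref{limits}(d), a
continuous feedback cannot in general give an estimate in terms of $|u|_\infty$ alone.
We obtain instead ISS with respect to the input and its derivative, a notion studied in
\cite{ASW}.

\begin{theorem}\label{thm4}
Suppose that $\dot x=f(x,K_o(x))$ is globally asymptotically stable for some continuous
$K_o$ with $K_o(0)=0$, and let $\gamma\in\cK_\infty$. There are $\beta\in\cKL$ and a
continuous feedback $K(t,x)$ of period one, with $K-K_o$ smooth on $\{x\ne0\}$, such that
the following holds. For every bounded Lipschitz $u$, each maximal solution of
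$\dot x=f(x,K(t,x)+u)$ starting at time zero exists on $[0,\infty)$ and satisfies
\[
|x(t)|\le\max\bigl\{\beta(|x(0)|,t),\ \gamma(|u|_\infty+|\dot u|_\infty)\bigr\}.
\]
\end{theorem}

\begin{proof}
By Kurzweil's converse theorem for continuous vector fields \cite{Ku}, there is a smooth,
proper, positive definite $V$ with $\langle\nabla V(x),f(x,K_o(x))\rangle<0$ for $x\ne0$.
Compose $V$ with a sufficiently steep increasing diffeomorphism $(0,\infty)\to\R$. This
gives a smooth $W$ on $\R^n\setminus\{0\}$ that satisfies \eqref{sandwich} for some
$\alpha_1,\alpha_2\in\cK_\infty$, and has $\langle\nabla W(x),f(x,K_o(x))\rangle\le-4$.

For $\ell\in\Z$, let
\[
Q_\ell=\{|W-\ell|\le3\},\qquad N_\ell=\gamma^{-1}\bigl(\alpha_1^{-1}(\exp(\ell+3))\bigr),
\qquad J_\ell=\Bigl(\frac\ell8,\frac{\ell+1}8\Bigr).
\]
Choose $\eta_\ell>0$ so that
\begin{equation}\label{slack}
\langle\nabla W(x),f(x,K_o(x)+v)\rangle\le-2\qquad(x\in Q_\ell,\ |v|\le2\eta_\ell).
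\end{equation}
Divide $J_\ell$ into $n_\ell\ge3N_\ell/\eta_\ell$ equal subintervals. Choose a smooth
$\Gamma_\ell:\R\to N_\ell\bB_m$ of period one that vanishes outside $J_\ell+\Z$ and maps
the interior of each subinterval onto an $\eta_\ell$-dense subset of $N_\ell\bB_m$. Let
$\rho:\R\to[0,1]$ be smooth, equal to one on $[-3,3]$, and supported in $(-4,4)$. Define
\[
K(t,x)=K_o(x)-\sum_{\ell\in\Z}\rho(W(x)-\ell)\,\Gamma_\ell(W(x)+t)\quad(x\ne0),
\qquad K(t,0)=0.
\]
Indices with $\rho(W(x)-\ell)\ne0$ differ by less than eight, so their sets $J_\ell+\Z$ are
disjoint. Thus at most one term is nonzero. Since $N_\ell\to0$ as $\ell\to-\infty$, $K$ is
continuous. If $x\in Q_\ell$ and $W(x)+t\in J_\ell+\Z$, then
$K(t,x)=K_o(x)-\Gamma_\ell(W(x)+t)$.

Let $x(t)$ be a solution, put $\phi(t)=W(x(t))+t$, and let $\ell$ satisfy
$N_\ell\ge N:=|u|_\infty+|\dot u|_\infty$. We claim that
\begin{equation}\label{smoothwindow}
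x([s_1,s_2])\subseteq Q_\ell\ \text{ and }\ s_2-s_1\le3
\quad\Longrightarrow\quad\phi(s_2)<\phi(s_1)+2.
\end{equation}
Otherwise $(\phi(s_1),\phi(s_2))$ contains the closure of an integer translate of
$J_\ell$. Consider the first times after $s_1$ at which $\phi$ reaches its $n_\ell+1$
division points. Two consecutive ones, $s<s'$, differ by at most $3/n_\ell$, so $u$ varies
by at most $\eta_\ell$ on $[s,s']$. Choose $\theta\in(\phi(s),\phi(s'))$ with
$|\Gamma_\ell(\theta)-u(s)|\le\eta_\ell$, and let $t\in(s,s')$ be the first time after
$s_1$ at which $\phi=\theta$. Then $\dot\phi(t)\ge0$, whereas \eqref{slack} gives
$\dot\phi(t)\le-1$. This proves \eqref{smoothwindow}.

Suppose now that $W(x(s))\le\ell$. Then $W(x(t))<\ell+2$ on $[s,s+3]$, since a passage
from level $\ell$ to level $\ell+2$ would contradict \eqref{smoothwindow}. In particular,
the solution exists on $[s,s+3]$. Also $W(x(s+3))\le\ell-1$. If not, we contradict
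\eqref{smoothwindow} by taking $s_2=s+3$ and letting $s_1$ be the last time in $[s,s+3]$
at which $W=\ell-3$, or $s_1=s$ if there is no such time.

Iterating over intervals of length three, we obtain
\[
W(x(t))\le\max\{W(x(0))+4-t/3,\ \ell_o+2\}\qquad(t\ge0)
\]
for every integer $\ell_o$ with $N_{\ell_o}\ge N$. If $N>0$, take the least such $\ell_o$.
Then $\alpha_1^{-1}(\exp(\ell_o+2))=\gamma(N_{\ell_o-1})<\gamma(N)$. If $N=0$, let
$\ell_o\to-\infty$. The theorem follows, with
$\beta(s,t)=\alpha_1^{-1}(\exp(4-t/3)\,\alpha_2(s))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP24} M. Abdelgalil and J. I. Poveda, \emph{Hybrid minimum-seeking in
synergistic Lyapunov functions: Robust global stabilization under unknown control
directions}, arXiv:2408.04882, 2024.

\bibitem{ASW} D. Angeli, E. D. Sontag, and Y. Wang, \emph{Input-to-state stability with
respect to inputs and their derivatives}, Internat. J. Robust Nonlinear Control, 13
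(2003), pp.~1035--1056.

\bibitem{B83} R. W. Brockett, \emph{Asymptotic stability and feedback stabilization}, in
Differential Geometric Control Theory, Birkh\"auser, Boston, 1983, pp.~181--191.

\bibitem{CLSS} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin,
\emph{Asymptotic controllability implies feedback stabilization}, IEEE Trans. Automat.
Control, 42 (1997), pp.~1394--1407.

\bibitem{D93} S. V. Drakunov, \emph{Sliding mode control of the systems with uncertain
direction of control vector}, in Proc. 32nd IEEE Conference on Decision and Control, 1993.

\bibitem{HD99} B. Ho-Mock-Qai and W. P. Dayawansa, \emph{Simultaneous stabilization of
linear and nonlinear systems by means of nonlinear state feedback}, SIAM J. Control
Optim., 37 (1999), pp.~1701--1725.

\bibitem{KS88} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control
Problems}, Springer, New York, 1988.

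\bibitem{K91} A. V. Kryazhimskii, \emph{The problem of optimization of the ensured
result: Unimprovability of full-memory strategies}, in Constantin Carath\'eodory: An
International Tribute, World Scientific, 1991.

\bibitem{Ku} J. Kurzweil, \emph{On the inversion of Ljapunov's second theorem on stability
of motion}, Amer. Math. Soc. Transl. Ser. 2, 24 (1963), pp.~19--77.

\bibitem{LSW} D. Liberzon, E. D. Sontag, and Y. Wang, \emph{Universal construction of
feedback laws achieving ISS and integral-ISS disturbance attenuation}, Systems Control
Lett., 46 (2002), pp.~111--127.

\bibitem{MKS} M. Malisoff, M. Krichman, and E. D. Sontag, \emph{Global stabilization for
systems evolving on manifolds}, J. Dyn. Control Syst., 12 (2006), pp.~161--184;
arXiv:math/0410277.

\bibitem{MRS} M. Malisoff, L. Rifford, and E. D. Sontag, \emph{Global asymptotic
controllability implies input-to-state stabilization}, SIAM J. Control Optim., 42 (2004),
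pp.~2221--2238; arXiv:math/0305067.

\bibitem{R00} L. Rifford, \emph{Existence of Lipschitz and semiconcave control-Lyapunov
functions}, SIAM J. Control Optim., 39 (2000), pp.~1043--1064.

\bibitem{SS16} A. Scheinker and D. Scheinker, \emph{Extremum seeking for stabilization of
systems not affine in control}, arXiv:1608.04587, 2016.

\bibitem{Se15} D. A. Serkov, \emph{On the unimprovability of full-memory strategies in
problems of guaranteed result optimization}, Proc. Steklov Inst. Math., 291 (2015),
suppl.~1.

\bibitem{S89} E. D. Sontag, \emph{Smooth stabilization implies coprime factorization},
IEEE Trans. Automat. Control, 34 (1989), pp.~435--443.

\bibitem{S90} E. D. Sontag, \emph{Further facts about input to state stabilization}, IEEE
Trans. Automat. Control, 35 (1990), pp.~473--476.

\end{thebibliography}

\end{document}
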